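# Specialization Takes Time: Joint Gating–Expert Training of MoEs Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Farhat et al. showed that a top-1 Mixture-of-Experts (MoE) can fail to specialize when its experts are trained once and its gate is trained afterwards. We ask how long the interaction between gate and experts must last, whatever the algorithm. We exhibit a class of single-layer top-1 MoEs, with $m$ affine experts and standard Gaussian inputs, that joint training learns in polynomial time and $\tilde O(m)$ sequential steps. We then prove two nearly matching lower bounds.

First, under a standard lattice assumption, a polynomial-size learner of parallel depth $m^{1-\eta}$ would give a polynomial parallel speed-up for *every* Boolean circuit. This holds even if the learner sees the whole dataset, uses any architecture, and only has to reach a loss a constant below the trivial level. In particular, polylogarithmic depth is impossible unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.

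Second, unconditionally, a protocol that uses $N_a$ anchor clients and $r$ rounds of polynomially many noisy statistics needs $(N_a+1)(r+1)=\tilde\Omega(m)$. Joint training attains this trade-off on the hard instances.

> **Summary card**
>
> **Research genesis.** The failure of one decoupled schedule does not show that joint training is necessary. That requires a lower bound for all algorithms.
>
> **Methodology.** We build teachers in which a group of experts looks like noise until other groups have been learned. These dependencies can encode an arbitrary computation.
>
> **What remains open.** Our teachers are worst-case. We do not know how sequential typical teachers are.

## 1 Introduction

An MoE [2] poses a circular problem. Experts are easy to fit once the routing is known, and the routing is easy to infer once the experts are known. Farhat et al. [1] proved that one way of breaking this circle fails: fitting the experts under a random frozen gate, and then fitting the gate, leaves constant loss. They concluded that the two parts should be trained jointly. Their system also pins one *anchor client* to each expert, and they ask how much anchoring is needed.

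Their theorem does not exclude a second pass, a better initialization, or a different algorithm. Indeed, under nondegeneracy conditions, tensor methods recover the experts of a softmax MoE before its gate [3]. The underlying question is therefore still open:

*Can more machines, more experts or a better algorithm always replace a long sequence of joint updates?*

**Main hypothesis and our contributions.** We show that they cannot.

- **Specialization can be as sequential as any computation** (Theorem 1). A learner for our MoEs with $s^{1+\delta}$ experts can be used to evaluate any circuit of size $s$, with only $O(\log s)$ extra depth.
- **Anchors and rounds trade off inversely** (Theorem 2). Training in polylogarithmically many rounds requires $\tilde\Omega(m)$ anchors. One anchor per expert, as in [1], is then necessary up to logarithmic factors.
- **Joint training nearly matches both bounds** (Theorem 3). It starts from zero and learns every teacher in the class.

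Existing analyses of MoE training [4, 5] and of stagewise learning by SGD [6] describe particular algorithms. Lower bounds on adaptivity [7, 8, 9] restrict how the learner accesses its data. Vitter and Lin [10] proved hardness of parallel learning for classes related to linear programming, with worst-case input distributions and restricted hypotheses. Cryptographic hardness for periodic neurons [13] rules out efficient learning altogether. In Theorem 1 the inputs are Gaussian, the hypothesis is arbitrary, the learner holds the raw data, and the class is efficiently learnable.

Several ingredients come from earlier work. Hiding a direction in a periodic label is the idea behind Continuous Learning With Errors (CLWE) [11, 13]. Our circuit encoding adapts Yao's garbled circuits [14], whose use for enforcing sequential work is due to Bitansky et al. [15]. Lemma 3 plays the role that key-dependent security [16] plays for ordinary LWE. The round-by-round exposure argument for Theorem 2 follows Nemirovski [17].

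## 2 Background

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\lfloor t\rceil$ for the integer nearest to $t$, and $\operatorname{saw}(t)=t-\lfloor t\rceil\in[-\frac12,\frac12)$. The variable $U$ is uniform on this interval and independent of everything else.

**Problem formulation.** The input is $\mathbf x=(x_0,\mathbf z)\sim\mathcal N(\mathbf 0,\mathbf I_d)$, with $\mathbf z\in\mathbb R^n$ and $d=n+1$. A top-1 MoE has $m$ affine gating scores and $m$ affine experts, and it outputs the value of the expert with the highest score. Labels are $y=f(\mathbf x)$ for a teacher MoE $f$. A predictor $h$ has loss $\mathcal L(h)=\mathbb E(h(\mathbf x)-y)^2$. This is the model of [1], with biases allowed and without orthonormality.

**The teachers.** An *architecture* is a public tuple $(n,B,\Gamma,\lambda)$ with $\Gamma,\lambda\ge1$. Thresholds $t_1<\dots<t_{B-1}$ divide the range of $x_0$ into $B$ equally likely *blocks*, and $i(\mathbf x)$ denotes the block of $\mathbf x$. One may think of each block as a client population. Put $K=\lceil\Gamma\sqrt{2\lambda}\rceil$.

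A teacher is specified by *slopes* $\boldsymbol\theta_1,\dots,\boldsymbol\theta_B\in\mathbb R^n$ of norm at most $\Gamma$. It has $m=B(2K+1)$ experts $(i,k)$, for $i\in[B]$ and integers $|k|\le K$, with

$$
\text{output}\quad\boldsymbol\theta_i^\top\mathbf z-k,\qquad
\text{score}\quad K^2e^{\lambda}\Big(ix_0-\sum_{j<i}t_j\Big)+k\,\boldsymbol\theta_i^\top\mathbf z-\frac{k^2}{2}.\tag{1}
$$

Except with probability $\zeta:=3Be^{-\lambda}$, the teacher outputs the *ideal label*

$$\bar f(\mathbf x)=\operatorname{saw}\big(\boldsymbol\theta_{i(\mathbf x)}^\top\mathbf z\big)$$

(Lemma 1). Predicting zero has loss below $1/12$ on ideal labels (Lemma 6), so we call $1/12$ the trivial loss.

**Anchors and connected teachers.** We model an anchor client generously: it reveals the exact parameters of one expert chosen by the learner, and hence one slope.

Set $\boldsymbol\theta_0=\mathbf 0$. Index $0$ and the anchored blocks have *level* $0$. Block $i$ has level at most $\ell$ if

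$$\|\boldsymbol\theta_i-(\boldsymbol\theta_j\pm\boldsymbol\theta_{j'})\|\le\tfrac18$$

for some sign and some $j,j'$, possibly equal, of level at most $\ell-1$. A teacher is **connected** if every block has finite level when there are no anchors. All levels are then at most $B$. In words, each group of experts is close to an earlier group or to a merge of two earlier groups. The learner is not told the order.

**Two models of training.**

- A *parallel learner* is a randomized Boolean circuit of fan-in two. It reads independent examples and a test input, and it predicts the test label. Labels are rounded to $O(\log(md))$ bits. Its loss is its expected squared error, its size measures total work, and its depth measures parallel time.
- A *statistical protocol* [18] works in rounds. In each round it chooses measurable functions $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$ and receives every $\mathbb E\psi(\mathbf x,y)$ up to noise of magnitude $\tau$. Between rounds it may compute without limit and request anchors.

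One round can supply a clipped gradient of any model. It can also supply the clipped least-squares statistics of all experts under any collection of frozen gates.

## 3 The Necessity of Sequential Router–Expert Training

Our first result uses the following assumption.

**Assumption 1 (CLWE).** *Fix any constant $c>0$, and let $\boldsymbol\Delta$ be uniform on the sphere of radius $n$ in $\mathbb R^n$. Circuits of size $\operatorname{poly}(n)$ have advantage $o(1)$ in distinguishing samples*

$$\big(\mathbf g,\ \operatorname{saw}(\boldsymbol\Delta^\top\mathbf g+e)\big),\qquad \mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n),\quad e\sim\mathcal N(0,n^{-2c}),$$

*from samples $(\mathbf g,U)$.*

This follows from the non-uniform quantum hardness of approximating worst-case lattice problems within polynomial factors [11]. There is also a classical reduction from LWE [12]. As in those works, we ignore the exponentially small errors caused by representing real numbers with polynomially many bits inside a distinguisher.

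**Theorem 1.** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,\frac1{12})$ and $\delta\in(0,1)$. There is a sequence of architectures, indexed by large integers $s$, with $d\le m\le s^{1+\delta}$ and $\lambda=n=\lceil s^{\delta/10}\rceil$, that has the following property.*

*Suppose parallel learners of size $\operatorname{poly}(s)$ and depth $D(s)$ have loss at most $\frac1{12}-\varepsilon$ on every connected teacher of these architectures. Then, for all large $s$, every single-output NAND circuit with at most $s$ inputs and gates in total has an equivalent circuit of size $\operatorname{poly}(s)$ and depth $D(s)+O(\log s)$.*

**Remarks:** Learners of polylogarithmic depth would give $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Learners of depth $m^{1-\eta}$ would, on taking $\delta=\eta$, reduce every circuit of size $s$ to depth $O(s^{1-\eta^2})$. The best general depth bound we know is $O(s/\log s)$, even with no limit on size [19]. In contrast, joint training learns these same teachers in depth $\tilde O(m)$ (Theorem 3). The proof is in Appendix B.

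The second result is unconditional and accounts for anchors.

**Theorem 2.** *Let $R\ge1$ be an integer and $3\le\lambda\le n$. Set $B=R\lceil64\sqrt\lambda\rceil$ and $\Gamma=4\sqrt\lambda$, so that $m=\Theta(R\lambda^{3/2})$. Consider a randomized statistical protocol with $r$ rounds, $N_a$ adaptively chosen anchors and $q\ge1$ statistics in total. Let its answers carry independent noise, uniform on $[-\tau,\tau]$, where $0<\tau\le1$.*

*Then there is a teacher with $\|\boldsymbol\theta_i-\boldsymbol\theta_{i-1}\|\le\frac18$ for all $i\in[B]$, which is therefore connected, on which the output $h$ satisfies*

$$
\mathbb E\,\mathcal L(h)\ \ge\ \frac1{12}\left(1-\frac{(N_a+1)(2r+3)}{R}\right)-\frac{12\,qB\,e^{-\lambda/2}}{\tau}.
$$

**Remarks:** Suppose $q$ and $1/\tau$ are polynomial in $md$, and take $\lambda=C\log(md)\le n$ for a large constant $C$. Reaching loss $1/25$ then requires

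$$(N_a+1)(r+1)=\Omega\big(m/\log^{3/2}(md)\big).\tag{2}$$

This covers the regime $m\le\sqrt d$ studied in [1]. Without anchors, a method that alternates gradient steps on its gate with complete least-squares refits of its experts must alternate $\tilde\Omega(m)$ times. Polynomial over-parameterization does not change this.

Much larger budgets help only a little. If $d>m^{0.1}$, a protocol with $q/\tau=\exp(m^{0.1}/4)$ and no anchors still needs $\Omega(m^{0.85})$ rounds. The proof is in Appendix C.

## 4 Overview of the Training Algorithm

**Components.** The student has the form (1), with current slopes $\mathbf a_1,\dots,\mathbf a_B$. The algorithm combines competition between experts [2], in the hard-assignment form used for mixed regression [20], with merging by weight arithmetic [21].

**The joint step.** Fix a block $i$ and a slope $\mathbf a$. Assign each example to the expert $\mathbf a^\top\mathbf z-k$, $k\in\mathbb Z$, that fits it best. Its residual is then $\operatorname{saw}(y-\mathbf a^\top\mathbf z)$. Refitting the shared slope by least squares gives

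$$\mathbf a\leftarrow\mathbf a+\mathbb E\big[\mathbf z\operatorname{saw}(y-\mathbf a^\top\mathbf z)\mid i(\mathbf x)=i\big].\tag{3}$$

By (1), this update moves the experts and the gate together. We measure the quality of a slope by

$$W_i(\mathbf a)=\mathbb E\big[\operatorname{saw}(y-\mathbf a^\top\mathbf z)^2\mid i(\mathbf x)=i\big].$$

**Algorithm 1.**

1. Set $\mathbf a_i=\boldsymbol\theta_i$ on anchored blocks and $\mathbf a_i=\mathbf 0$ elsewhere. Keep $\mathbf a_0=\mathbf 0$ throughout.
2. Repeat for $\ell$ epochs, treating all blocks $i$ in parallel:
   - From every candidate $\mathbf a_j\pm\mathbf a_{j'}$ with $0\le j,j'\le B$, in parallel, take four steps of (3).
   - Let the new $\mathbf a_i$ be the result with the smallest estimated $W_i$, projected onto the ball of radius $\Gamma$.
3. Take $O(\log(1/\varepsilon))$ further steps of (3) in each block, project, and output the resulting MoE.

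**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\varepsilon\le\frac12$, $\lambda\ge C\log(nB\Gamma/\varepsilon)$ and $\tau\le c\varepsilon^3/(nB)$, and suppose every block has level at most $\ell$.*

*Then Algorithm 1 reaches loss at most $\varepsilon$ in $5\ell+O(\log(1/\varepsilon))$ rounds of $O(nB^3)$ statistics each, for arbitrary noise of magnitude $\tau$. For fixed $\varepsilon$, it also gives a parallel learner of size $\operatorname{poly}(md)$ and depth $B\cdot\operatorname{polylog}(md)$, with loss at most $2\varepsilon$ on every connected teacher.*

**Remarks:** For the teachers of Theorem 2, evenly spaced anchors make every level at most $\lceil B/(N_a+1)\rceil$. Hence (2) is tight on these teachers up to logarithmic factors. The proof is in Appendix D.

## 5 Broader impacts and limitations

**Broader impacts.** The results are theoretical. They identify a cost of specialization that additional hardware cannot remove, and they quantify how much prior knowledge of the experts can reduce it.

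**Limitations.**

- *Worst-case teachers.* Our teachers use biases and strongly correlated parameters. We claim no lower bound for the orthonormal teachers of [1], and no upper bound for general MoEs.
- *Meaning of a round.* A round is one sequential access to the data, so local gradient steps count as rounds. An exact global minimization over the gate, as used in [1], is not a single round.
- *Precision.* Theorem 1 is conditional and uses rounded labels. With exponentially precise labels, lattice reduction can recover hidden slopes [13], and our proof does not apply.

## 6 Conclusions

A single MoE layer on Gaussian inputs can be easy to train and yet essentially impossible to train in parallel. On connected teachers, joint training has nearly optimal round complexity. It also has nearly optimal depth, unless CLWE is easy or all circuits admit a polynomial parallel speed-up. Whether random teachers, or teachers fitted to real data, have similarly long chains of dependence remains open.

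## References

[1] Y. Farhat et al. Learning to specialize: Joint gating-expert training for adaptive MoEs in decentralized settings. arXiv:2306.08586.

[2] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[3] A. Makkuva, P. Viswanath, S. Kannan, S. Oh. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. *ICML*, 2019.

[4] F. Liao, A. Kyrillidis. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. Preprint, 2025.

[5] A. Candocia, A. Varma, M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.

[6] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

[7] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

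[8] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[9] M. Fischlin. Cryptographic limitations on parallelizing membership and equivalence queries with applications to random-self-reductions. *Theoretical Computer Science*, 2001.

[10] J. Vitter, J.-H. Lin. Learning in parallel. *Information and Computation*, 1992.

[11] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[12] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

[13] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[14] A. Yao. How to generate and exchange secrets. *FOCS*, 1986.

[15] N. Bitansky, S. Goldwasser, A. Jain, O. Paneth, V. Vaikuntanathan, B. Waters. Time-lock puzzles from randomized encodings. *ITCS*, 2016.

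[16] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[18] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[19] M. Paterson, L. Valiant. Circuit size is nonlinear in depth. *Theoretical Computer Science*, 1976.

[20] X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. *ICML*, 2014.

[21] G. Ilharco et al. Editing models with task arithmetic. *ICLR*, 2023.

## Appendix A. Preliminaries for the Proofs

Let $G$ be Gaussian with variance $v>0$. By Poisson summation, $\operatorname{saw}(G)$ has density

$$p(y)=1+2\sum_{j\ge1}e^{-2\pi^2j^2v}\cos\big(2\pi j(y-\mathbb EG)\big).\tag{4}$$

In particular, $p\le2$ when $v\ge1$. For every $v>0$,

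$$\|p-1\|_{L^1}\le4e^{-2\pi^2v}.\tag{5}$$

If $e^{-2\pi^2v}\le\frac12$, this follows by bounding (4) with a geometric series. Otherwise it follows from $\|p-1\|_{L^1}\le2$.

**Lemma 1.** *Every teacher satisfies $\Pr(f\ne\bar f)\le\zeta$ and $\mathbb E(f-\bar f)^2\le14B\Gamma^2e^{-\lambda}$.*

*Proof.* Write $G_i=\boldsymbol\theta_i^\top\mathbf z$. Among the experts of block $i$, the term $kG_i-k^2/2$ is maximized by $\lfloor G_i\rceil$ clipped to $[-K,K]$. The maximum lies in $[0,G_i^2/2]$.

The expression $ix_0-\sum_{j<i}t_j$ increases by $x_0-t_i$ from $i$ to $i+1$. It is therefore maximized at $i(\mathbf x)$, with a margin of at least $\min_j|x_0-t_j|$.

Hence $f=\bar f$ whenever all $|G_i|\le K$ and all $|x_0-t_j|>e^{-\lambda}/2$. These two conditions fail with probability at most $2Be^{-\lambda}$ and $Be^{-\lambda}$, respectively.

For the second claim, we always have $|f-\bar f|\le1+\max_i(|G_i|-K)_+$. Moreover,

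$$\mathbb E(|G_i|-K)_+^2\le\int_0^\infty4u\,e^{-(K+u)^2/2\Gamma^2}\,du\le4\Gamma^2e^{-\lambda}.$$

Thus $\mathbb E(f-\bar f)^2\le2\zeta+8B\Gamma^2e^{-\lambda}\le14B\Gamma^2e^{-\lambda}$. ∎

## Appendix B. Proof of Theorem 1

We turn a circuit and its input into a random teacher, without evaluating the circuit. If the circuit outputs $1$, the teacher is connected. If it outputs $0$, most labels are computationally unpredictable.

### B.1 Encoding a circuit

Put $n=\lambda=\lceil s^{\delta/10}\rceil$, and let $Q$ be the power of two in $[2n,4n)$. Set

$$H=n^{3/2},\qquad L=\lceil8H\rceil,\qquad\Gamma=2Q^2H,\qquad B=\lceil8sL/\varepsilon\rceil.$$

Then $K=O(n^4)$ and $m=O(sn^{5.5})$, so $d\le m\le s^{1+\delta}$ for large $s$. Note also that $s=\operatorname{poly}(n)$.

Fix a NAND circuit with at most $s$ wires, one for each input or gate. Let $o$ be its output wire and $\xi$ its input. For each wire $w$ and bit $b$, draw an independent *key* $\mathbf u_w^b$ uniformly from the sphere of radius $H$.

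Create one block for each slope below. The parameter $t$ ranges over $\{0,\frac1L,\dots,1\}$, and the blocks obtained by varying $t$ form a *path*.

| Type | For each | Slopes |
|---|---|---|
| Input | input wire $w$ | $t\,\mathbf u_w^{\xi_w}$ |
| Key | wire $w$ and bit $b$ | $2^j\mathbf u_w^b$ for $0\le j\le2\log_2Q$ |
| Gate | gate $w=\operatorname{NAND}(w',w'')$ and bits $b',b''$ | $Q\mathbf u_{w'}^{b'}+Q^2\mathbf u_{w''}^{b''}+t\,\mathbf u_w^{\operatorname{NAND}(b',b'')}$ |
| Release | wire $w$ and bit $b$ | $Q\mathbf u_o^1+t\,\mathbf u_w^b$ |

For large $s$, these account for at most $8sL\le\varepsilon B$ blocks. Give each remaining block the slope $\mathbf u_o^1$, and call it an *output block*. All slopes have norm at most $\Gamma$.

Let $v_w$ be the value of wire $w$ on input $\xi$. We call $\mathbf u_w^{v_w}$ the *active* key of $w$, and the other key *inactive*.

**Lemma 2.** *If $v_o=1$, the teacher is connected for every choice of keys.*

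*Proof.* Call a vector *reached* if it is $\mathbf 0$ or the slope of a block of finite level. We use three observations.

1. Consecutive slopes on a path differ by $H/L\le\frac18$. So a whole path is reached once its start is.
2. The end of a path minus its start is a key, and every key is the slope of a key block. So that key is reached once the path is.
3. If a key is reached, repeated doubling reaches all its key blocks.

Input paths start at $\mathbf 0$, so the active input keys are reached. Now proceed through the gates in topological order. The gate path with $(b',b'')=(v_{w'},v_{w''})$ starts at a sum of two reached vectors. Hence the active key of $w$ is reached.

In particular, $\mathbf u_o^1$ and $Q\mathbf u_o^1$ are reached. This gives the output blocks and all release paths. The release paths give all keys, hence all key blocks, and hence all gate paths. ∎

### B.2 Hiding the inactive keys

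When $v_o=0$, the inactive keys protect one another in a cycle, because of the release paths. A gate-by-gate hybrid argument is therefore unavailable. Instead, we embed one CLWE secret in all inactive keys at once. The coefficients $Q$ and $Q^2$ were chosen so that the next lemma applies.

**Lemma 3.** *Let $n\ge2$. Let $\mathbf M\in\mathbb R^{n\times n}$ be a known matrix whose singular values lie in $[\mu(1-\frac1n),\mu(1+\frac1n)]$, where $\sqrt n\le\mu\le\operatorname{poly}(n)$. Put $J=\lceil\mu^2(1+\frac1n)^2\rceil$. There is a polynomial-time procedure, failing with probability $e^{-\Omega(n)}$, with the following behavior.*

- *From CLWE samples with secret $\boldsymbol\Delta$ and noise variance $\beta^2$, it produces $(\mathbf z,\operatorname{saw}((\mathbf M\boldsymbol\Delta)^\top\mathbf z+e'))$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $e'\sim\mathcal N(0,J\beta^2)$ are independent.*
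- *From samples with uniform labels, it produces $(\mathbf z,U)$.*

*Proof.* Add $J$ fresh samples, adding their labels modulo one. The sum has input $\mathbf g\sim\mathcal N(\mathbf 0,J\mathbf I)$. Its label is $\operatorname{saw}(\boldsymbol\Delta^\top\mathbf g+e')$ in the first case and an independent uniform variable in the second.

Let $\boldsymbol\Sigma=\mathbf M^\top\mathbf M\preceq J\mathbf I$. Accept the sum with probability

$$\exp\big(-\tfrac12\mathbf g^\top(\boldsymbol\Sigma^{-1}-\mathbf I/J)\mathbf g\big).$$

Given acceptance, $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The noise, or the uniform label, keeps its law and remains independent of $\mathbf g$.

Since $\mu^2\ge n$, we have $J\le\mu^2(1+\frac1n)^3$. The overall acceptance probability is therefore

$$\det(\boldsymbol\Sigma/J)^{1/2}\ge(1-\tfrac1n)^n(1+\tfrac1n)^{-3n/2}\ge\tfrac1{20}.$$

Make up to $n$ attempts. On success, output $\mathbf z=\mathbf M^{-\top}\mathbf g$ with the same label. This vector is standard Gaussian, and $\boldsymbol\Delta^\top\mathbf g=(\mathbf M\boldsymbol\Delta)^\top\mathbf z$. ∎

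Now run the assumed learner on its $N=\operatorname{poly}(s)$ examples, using ideal labels. Clip its prediction to $[-\frac12,\frac12]$. Round both the prediction and the ideal test label to $\lceil\log_2s\rceil$ binary places, and let $Z(\xi,\omega)\in[0,1]$ be their squared difference. Here $\omega$ collects the keys, the Gaussian inputs and the learner's random bits. Its law does not depend on $\xi$.

**Lemma 4.** *If $v_o=0$, then $\mathbb E_\omega Z\ge\frac{1-\varepsilon}{12}-o(1)$, uniformly over circuits and inputs.*

*Proof.* We build a CLWE distinguisher with the circuit and all its wire values hard-wired. It samples the active keys itself. For each wire $w$, it also samples an independent Haar orthogonal matrix $\mathbf O_w$, and it implicitly defines the inactive key as $\sqrt n\,\mathbf O_w\boldsymbol\Delta$. For every fixed $\boldsymbol\Delta$, all keys are then independent and uniform on the sphere of radius $H$, as required.

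Every slope now has the form $\mathbf p+\mathbf M\boldsymbol\Delta$, with $\mathbf p$ and $\mathbf M$ known. We claim that either $\mathbf M=\mathbf 0$, or

$$\mathbf M=\alpha\sqrt n\,(\mathbf O+\mathbf E),\qquad1\le\alpha\le Q^2,\qquad\mathbf O\text{ orthogonal},\qquad\|\mathbf E\|\le\tfrac2Q\le\tfrac1n.\tag{6}$$

We check each type of block.

- Input blocks involve only active keys, so $\mathbf M=\mathbf 0$.
- Key blocks and output blocks involve one key, so $\mathbf M=\mathbf 0$ or $\mathbf E=\mathbf 0$.
- In a release block, $\mathbf u_o^1$ is inactive. Take $\alpha=Q$. The other coefficient is at most $1$.
- In a gate block with $\mathbf u_{w''}^{b''}$ inactive, take $\alpha=Q^2$. The other coefficients sum to at most $Q+1$.
- In a gate block with $\mathbf u_{w''}^{b''}$ active and $\mathbf u_{w'}^{b'}$ inactive, take $\alpha=Q$. Any other inactive term has coefficient at most $1$.
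- In a gate block with both incoming keys active, the outgoing key is also active, so $\mathbf M=\mathbf 0$.

To generate a training or test example, the distinguisher draws $x_0$ and looks up its block. If $\mathbf M=\mathbf 0$, it generates the example directly. Otherwise, by (6), it can apply Lemma 3 with $\mu=\alpha\sqrt n$ and add $\mathbf p^\top\mathbf z$ to the label modulo one. It then runs the learner and accepts with probability $Z$.

Suppose first that the samples are CLWE samples, with $\beta=n^{-c}$. The simulated labels differ from the ideal ones only through the noise $e'$. Whenever $\mathbf M\ne\mathbf 0$, the slope has norm at least $H\ge1$, by the triangle inequality applied to the table. By (4), the ideal label then has density at most $2$.

There are $\operatorname{poly}(n)$ rounding boundaries modulo one. The noise therefore changes a rounded label with probability at most $\operatorname{poly}(n)\sqrt J\,n^{-c}$. For a large enough constant $c$, all $N+1$ rounded labels are correct with probability $1-o(1)$. The acceptance probability is thus $\mathbb E_\omega Z\pm o(1)$.

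Suppose instead that the samples have uniform labels. With probability at least $1-\varepsilon$, the test input lies in an output block. Its label is then uniform and independent of everything the learner sees. The acceptance probability is thus at least $\frac{1-\varepsilon}{12}-o(1)$.

By Assumption 1, the two acceptance probabilities differ by $o(1)$. Since the assumption is non-uniform, we may hard-wire the worst circuit and input for each $n$. This gives the uniform bound. ∎

### B.3 Completing the proof

*Proof of Theorem 1.* Suppose $v_o=1$. By Lemma 2 the teacher is connected, so the learner's guarantee applies. By Lemma 1, all $N+1$ labels are ideal except with probability $(N+1)\zeta=o(1)$. Clipping cannot increase the error against an ideal label. Hence

$$\mathbb E_\omega Z\le\tfrac1{12}-\varepsilon+o(1).$$

If $v_o=0$, Lemma 4 gives $\mathbb E_\omega Z\ge\frac1{12}-\frac{\varepsilon}{12}-o(1)$.

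Average $Z$ over $O(s/\varepsilon^2)$ independent draws of $\omega$. By Hoeffding's inequality and a union bound over the at most $2^s$ inputs, there is a fixed list of draws for which the average is within $\varepsilon/4$ of its mean for every $\xi$. For that list, $v_o=1$ exactly when the average is below $\frac1{12}-\frac\varepsilon2$.

Hard-wire the list. Only the input blocks depend on $\xi$, and each depends on a single bit of $\xi$. Every bit of every training or test example is therefore a constant, a bit of $\xi$, or its negation.

Run the copies of the learner in parallel. Clipping, rounding, squaring, summing and comparing take a further $O(\log s)$ depth and polynomial size. The resulting circuit computes $v_o$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *Let $3\le\lambda\le n$, and let $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ with $\sigma^2\ge\lambda/n$. For a fixed measurable $\psi$ with $|\psi|\le1$, define*

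$$\operatorname{gap}(\boldsymbol\theta)=\mathbb E_{\mathbf z}\,\psi\big(\mathbf z,\operatorname{saw}(\boldsymbol\theta^\top\mathbf z)\big)-\mathbb E\,\psi(\mathbf z,U).$$

*Then $\mathbb E\operatorname{gap}(\boldsymbol\theta)^2\le8e^{-\lambda}$.*

*Proof.* Put $\bar\psi(\mathbf z,y)=\psi(\mathbf z,y)-\mathbb E_U\psi(\mathbf z,U)$, so that $|\bar\psi|\le2$. For an independent copy $\mathbf z'$ of $\mathbf z$,

$$\mathbb E\operatorname{gap}(\boldsymbol\theta)^2=\mathbb E\Big[\bar\psi\big(\mathbf z,\operatorname{saw}(\boldsymbol\theta^\top\mathbf z)\big)\,\bar\psi\big(\mathbf z',\operatorname{saw}(\boldsymbol\theta^\top\mathbf z')\big)\Big].$$

Condition on $\mathbf z$, $\mathbf z'$ and $\boldsymbol\theta^\top\mathbf z$. Then $\boldsymbol\theta^\top\mathbf z'$ is Gaussian with variance $\sigma^2\|\mathbf z'_\perp\|^2$, where $\mathbf z'_\perp$ is the component of $\mathbf z'$ orthogonal to $\mathbf z$. By (5), the second factor has conditional mean at most $4\exp(-2\pi^2\sigma^2\|\mathbf z'_\perp\|^2)$ in absolute value.

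Since $\|\mathbf z'_\perp\|^2\sim\chi^2_{n-1}$, it follows that

$$\mathbb E\operatorname{gap}(\boldsymbol\theta)^2\le8\,(1+4\pi^2\lambda/n)^{-(n-1)/2}\le8e^{-\lambda}.$$

The last step uses $n\ge3$ and $\log(1+4\pi^2u)\ge3u$ for $u\in[0,1]$. ∎

*Proof of Theorem 2.*

**The random teacher.** Put $L=\lceil64\sqrt\lambda\rceil$ and $\mathbf u_0=\mathbf 0$. Draw $\mathbf u_1,\dots,\mathbf u_R$ independently from $\mathcal N(\mathbf 0,\frac{2\lambda}n\mathbf I_n)$. *Stage* $j\in[R]$ consists of $L$ consecutive blocks, with slopes

$$(1-t)\mathbf u_{j-1}+t\,\mathbf u_j,\qquad t=\tfrac1L,\tfrac2L,\dots,1.$$

Let $\mathcal G$ be the event that all $\|\mathbf u_j\|\le4\sqrt\lambda$. Gaussian concentration gives $\Pr(\mathcal G^c)\le Re^{-n}\le Re^{-\lambda}$. On $\mathcal G$, all slopes have norm at most $\Gamma$, and consecutive slopes differ by at most $\frac18$.

**A simulated run.** Maintain a set $\mathcal S$ of exposed indices, initially $\{0\}$. Call stage $j$ *open* if $j-1\in\mathcal S$ or $j\in\mathcal S$, and *closed* otherwise.

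- Answer an anchor request in stage $j$ truthfully, and add $j-1$ and $j$ to $\mathcal S$.
- In a round, compute the statistics using ideal labels on the open stages and independent uniform labels on the closed stages. Add the prescribed noise. Then add both endpoints of every stage that was open to $\mathcal S$.

Every answer depends only on vectors that are exposed by the end of that step. By induction, given the history and the exposed vectors, the unexposed $\mathbf u_j$ keep their original independent laws. Each slope in a closed stage is thus conditionally a centered spherical Gaussian, with coordinate variance

$$\big((1-t)^2+t^2\big)\frac{2\lambda}n\ge\frac\lambda n.$$

Apply Lemma 5 in each closed block, after averaging $\psi$ over $x_0$ within that block. For each statistic, the simulated value and the ideal-label value then differ by at most $\sqrt8e^{-\lambda/2}$ in expected absolute value.

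The set $\mathcal S$ is a union of at most $N_a+1$ integer intervals. Each starts with at most two points and gains at most two per round. At the end, at most $(N_a+1)(2r+3)$ stages are therefore open.

Let $\bar h$ be the output clipped to $[-\frac12,\frac12]$. Against uniform labels, its loss in any block is at least $\frac1{12}$. Applying Lemma 5 to $(\bar h(\mathbf x)-y)^2$ in the closed blocks gives, for the simulated run,

$$\mathbb E(\bar h-\bar f)^2\ge\frac1{12}\left(1-\frac{(N_a+1)(2r+3)}R\right)-\sqrt8e^{-\lambda/2}.\tag{7}$$

**Returning to the real run.** On $\mathcal G$, Lemma 1 shows that the true and ideal values of a statistic differ by at most $2\zeta$. Two uniform distributions of width $2\tau$ whose centers differ by $u$ are at total variation distance at most $|u|/(2\tau)$.

Couple the real and simulated answers maximally, one at a time, with the same teacher and the same protocol randomness. The probability that $\mathcal G$ holds and the runs ever disagree is at most

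$$\frac q{2\tau}\big(\sqrt8e^{-\lambda/2}+2\zeta\big).$$

On $\mathcal G$, we also have $\mathcal L(h)\ge\mathbb E_{\mathbf x}(\bar h-\bar f)^2-\zeta$. Since $(\bar h-\bar f)^2\le1$, the quantity $\mathbb E[\mathbf 1_{\mathcal G}\mathcal L(h)]$ in the real run falls short of the first term of (7) by at most

$$\sqrt8e^{-\lambda/2}+Re^{-\lambda}+\zeta+\frac q{2\tau}\big(\sqrt8e^{-\lambda/2}+2\zeta\big)\le\frac{12\,qB\,e^{-\lambda/2}}\tau.$$

Losses are nonnegative, so some teacher in $\mathcal G$ satisfies the claimed bound. ∎

## Appendix D. Proof of Theorem 3

**Lemma 6.** *Suppose the labels are ideal, and let $\rho=\|\boldsymbol\theta_i-\mathbf a\|$.*

1. *If $\rho\le\frac14$, the exact step (3) at least halves $\rho$.*
2. *We have $W_i(\mathbf a)=w(\rho)$, where $w$ increases strictly from $0$ to $\frac1{12}$. On $[0,\frac14]$ it satisfies $\rho^2/2\le w(\rho)\le\rho^2$.*
3. *A centered Gaussian lies within $t$ of $\mathbb Z+\frac12$ with probability at most $8t$. Consequently, for $\rho\le1$,*
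$$\mathbb E\big(\operatorname{saw}(\mathbf a^\top\mathbf z)-\operatorname{saw}(\boldsymbol\theta_i^\top\mathbf z)\big)^2\le10\rho^{2/3}.$$

*Proof.* We may assume $\rho>0$. Put $\mathbf e=\boldsymbol\theta_i-\mathbf a$ and $G=\mathbf e^\top\mathbf z$, and let $\varphi_\rho$ be the density of $G$. The residual in (3) equals $\operatorname{saw}(G)$.

(1) Since $\mathbb E[G\,\mathbf 1\{G>u\}]=\rho^2\varphi_\rho(u)$, summing over the half-integers gives

$$\mathbb E\big[G\lfloor G\rceil\big]=\rho^2\kappa(\rho),\qquad\kappa(\rho):=\sum_{k\in\mathbb Z}\varphi_\rho(k+\tfrac12).$$

Hence $\mathbb E[\mathbf z\operatorname{saw}(G)]=(1-\kappa(\rho))\mathbf e$, and the step replaces $\mathbf e$ by $\kappa(\rho)\mathbf e$. Every term of $\kappa$ is increasing for $\rho\le\frac12$. So for $\rho\le\frac14$,

$$\kappa(\rho)\le\kappa(\tfrac14)=\frac8{\sqrt{2\pi}}\sum_{k\ge0}e^{-2(2k+1)^2}<\frac12.$$

(2) We have $w(\rho)=\mathbb E\operatorname{saw}(\rho g)^2$ for $g\sim\mathcal N(0,1)$. The function $\operatorname{saw}^2$ is Lipschitz, so

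$$w'(\rho)=2\,\mathbb E[g\operatorname{saw}(\rho g)]=2\rho\,(1-\kappa(\rho)).$$

By (4), $\kappa(\rho)=1+2\sum_{j\ge1}(-1)^je^{-2\pi^2j^2\rho^2}$. The series alternates with decreasing terms, so $\kappa<1$ and $w$ is strictly increasing. Its limit is $\frac1{12}$ by (5). The bounds on $[0,\frac14]$ follow from $0\le\kappa\le\frac12$.

(3) We may assume $t\le\frac14$. For each integer $k\ge0$, monotonicity of the Gaussian density bounds the mass of $[k+\frac12-t,k+\frac12+t]$ by $8t$ times the mass of $[k,k+\frac14]$. Summing over $k$ and over both signs gives the first claim.

If $\mathbf a^\top\mathbf z$ and $\boldsymbol\theta_i^\top\mathbf z$ round to the same integer, their sawtooth values differ by $|G|$. Otherwise the values differ by at most $1$. By the first claim and Chebyshev's inequality, the latter case has probability at most $8t+\rho^2/t^2$. Taking $t=\rho^{2/3}$ gives the bound. ∎

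*Proof of Theorem 3.*

**Accuracy of a round.** Let $\nu=c_0\varepsilon^{3/2}\le2^{-12}$ for a small absolute constant $c_0$. For suitable $c$ and $C$, the hypotheses give $\tau+2\zeta\le\nu^2/(4nB)$.

To estimate coordinate $l$ of the step (3), let $\tilde z_l$ be $z_l$ clipped to $[-F,F]$, where $F=2\sqrt n/\nu$. Request the statistic

$$\mathbf 1\{i(\mathbf x)=i\}\,\frac{\tilde z_l}F\,\operatorname{saw}(y-\mathbf a^\top\mathbf z),$$

and multiply the answer by $BF$. The error relative to the ideal-label value is at most $BF(\tau+2\zeta)+1/F\le\nu/\sqrt n$. Each step is thus accurate to $\nu$ in norm. In the same way, each $W_i$ is estimated to within $\nu$. An epoch takes five rounds of $O(nB^3)$ statistics.

**Progress in an epoch.** We claim that after epoch $j$, every block of level at most $j$ satisfies $\|\mathbf a_i-\boldsymbol\theta_i\|\le\frac1{16}$. This holds for $j=0$.

Let block $i$ have level at most $j\ge1$. By induction, some candidate starts within $\frac18+\frac2{16}=\frac14$ of $\boldsymbol\theta_i$. By Lemma 6(1), each step maps its error $\rho$ to at most $\rho/2+\nu$. After four steps the error is at most $\frac1{64}+2\nu\le\frac1{32}$.

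By Lemma 6(2), the selected candidate therefore has ideal-label value

$$W_i\le2^{-10}+2\nu<2^{-9}\le w(\tfrac1{16}).$$

Since $w$ is increasing, its error is below $\frac1{16}$. Projection onto a ball containing $\boldsymbol\theta_i$ cannot increase the error, which proves the claim.

**The final loss.** After $\ell$ epochs and $\lceil\log_2(1/\nu)\rceil$ further steps, every error is at most $3\nu$. Apply Lemma 1 to both teacher and student, together with Lemma 6(3). The output satisfies

$$\mathcal L\le3\big(28B\Gamma^2e^{-\lambda}+10(3\nu)^{2/3}\big)\le\varepsilon.$$

**Parallel implementation.** Fix $\varepsilon$, take $\ell=B$, and take $\tau=c\varepsilon^3/(nB)$. Replace each statistic by an average over $\operatorname{poly}(md)$ fresh examples. By Hoeffding's inequality and a union bound, all averages are accurate to $\tau/2$ except with probability $\varepsilon/10$.

All iterates have norm $O(\Gamma)$. By Lemma 6(3), an ideal-label residual lies within $t$ of a discontinuity with probability at most $8t$. Likewise, $x_0$ lies within $t$ of a threshold with probability at most $Bt$. Working with $O(\log(md))$ bits therefore changes each expectation by less than $\tau/2$.

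A round consists of inner products, averages and minima over polynomially many such numbers. It thus has polynomial size and polylogarithmic depth.

Finally, predict $\operatorname{saw}(\mathbf a_{i(\mathbf x)}^\top\mathbf z)$. The loss bound above applies to this predictor too. Because it is bounded, the failure event and the rounding add at most $\varepsilon$ to its loss. ∎
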